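\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LN}{\mathcal{N}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\Inc}{\operatorname{Inc}}
\newcommand{\res}{\operatorname{res}}

\title{Tight Bounds on Bit Indexing by\\ Layer-Normalized Real-Valued Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Dooley} proved that a real-valued softmax transformer, given $n$ real numbers, cannot output the $b$-th bit of the first one if $b\in\omega(n^4)$. We show that for pre-norm transformers the true threshold is $\Theta(\log n)$. The impossibility result allows arbitrary real weights and position embeddings, both varying with $n$, and assumes nothing about margins or precision. If a small fraction of errors is permitted, we determine the threshold up to an additive constant: $L$ layers reach bit $(L-1)\log_2 n\pm O(1)$. The proof sends the other $n-1$ inputs to infinity and uses Noetherianity up to symmetry to limit cancellation in the resulting expansion, uniformly in $n$. The freedom to vary those inputs is essential: if they are fixed at zero, three layers reach bit $\omega(\log n)$.
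\end{abstract}

\section{Introduction}

A real-valued transformer has unlimited precision, and one would like to know how much of it the transformer can use. \citet{Dooley} made this question precise with their \emph{static bit indexing} task: given real numbers $x_1,\dots,x_n$, output the $b$-th bit of $x_1$. They proved that no fixed transformer does so for $b\in\omega(n^4)$. To our knowledge, this is the best bound known for multi-layer softmax attention.

The exponent comes from a theorem of \citet{Khovanskii}, which charges the square of the number of exponentials, and attention uses about $n^2$ of them. The same theorem, through \citet{KM}, underlies the VC dimension bounds of \citet{Dooley} and \citet{Pasten}. Hard attention uses no exponentials, and there \citet{YSL} obtain VC dimension bounds logarithmic in $n$ by counting sign patterns of polynomials. Softmax presents a real obstacle to such a count. \citet{Frijio} recently showed that cancellation lets a short sum of products of exponential sums change sign superpolynomially often.

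In this paper, we use a feature of the task that the earlier proof sets aside. That proof fixes the \emph{distractors} $x_2,\dots,x_n$, whereas the task demands the right answer for all their values. After layer normalization, large distractors look almost alike, and each one's position embedding survives only with its own small factor $1/x_j$. We show that the expansion in these factors either vanishes identically or has a nonzero term whose degree is bounded independently of $n$. The tool is a finiteness theorem for polynomial rings in infinitely many variables \citep{Cohen,HS}.

The argument applies to what we call \emph{normalized} transformers: pre-norm transformers, with or without causal masking, and unmasked post-norm transformers that normalize their input. With $L$ layers, they have the following limitations.
\begin{itemize}
\item For some values of the distractors, the $b$-th bit of a uniformly random $x_1$ is predicted with probability at most $\frac12+O(n^{L-1}2^{-b})$ (Thm.~\ref{thm:approx}).
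\item An exact solution requires $b\in O(\log n)$, even if the distractors are confined to an arbitrarily small box (Thm.~\ref{thm:exact}).
\end{itemize}
We also construct pre-norm transformers showing that neither result can be improved.
\begin{itemize}
\item With fixed weights, $L$ layers read bit $(L-1)\log n-O(1)$ with any prescribed accuracy below $1$, and two layers read bit $\lfloor\log n\rfloor$ exactly (Prop.~\ref{prop:read}).
\item If the distractors are fixed, the logarithmic bound is false (Prop.~\ref{prop:fixed}). This is a short deduction from Frijio's theorem.
\end{itemize}
Tab.~\ref{tab} collects these bounds. The results of \citet{Dooley} hold for every placement of layer normalization, and ours do not. In particular, we do not cover their default placement, in which the first attention sublayer sees unnormalized inputs.

\begin{table}[h]
\caption{The deepest bit that pre-norm transformers can read. Here $0<\delta<\frac12$ is fixed.}
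\label{tab}
\centering\small\medskip
\begin{tabular}{ll|ll}
\toprule
distractors & accuracy & lower bound & upper bound\\
\midrule
all real values & $1-\delta$ & $(L-1)\log n-O(1)$ & $(L-1)\log n+O(1)$\\
any set of positive measure & $1$ & $\lfloor\log n\rfloor$ & $O(\log n)$\\
fixed at zero & $1-\delta$ & $\Omega(\log n\,(\log\log n)^{1/4})$ & $O(n^4)$ \citep{Dooley}\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{Notation}

Logarithms have base $2$, $[n]=\{1,\dots,n\}$, and $z^+=\max(0,z)$. For a multi-index $\mu$, put $\rho^\mu=\prod_j\rho_j^{\mu_j}$ and $|\mu|=\sum_j\mu_j$. \emph{Definable} means first-order definable, with real constants, in the ordered field $\R$ with $\exp$.

\subsection{Previous finiteness results}

The first result we need follows from the o-minimality of the real exponential field \citep{Wilkie}; see \citet[Chs.~3 and~5]{vdD}.

\begin{theorem}\label{thm:omin}
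Let $P(\bar y,\bar z)$ be a definable real-valued function.
\begin{enumerate}[label=(\alph*)]
\item If $\bar y$ is a single variable, there is a $K$ such that for every $\bar z$ the zero set of $P(\cdot,\bar z)$ has at most $K$ connected components.
\item There is a $c$ such that for any $\bar z_1,\dots,\bar z_N$ with $N\ge2$, the vector of signs of $P(\bar y,\bar z_1),\dots,P(\bar y,\bar z_N)$ takes at most $N^c$ values as $\bar y$ varies.
\end{enumerate}
\end{theorem}

For the second, let $J=\{k+1,k+2,\dots\}$, and let $\Inc(J)$ be the monoid of strictly increasing maps $J\to J$. Let $\mathcal R$ be a real polynomial ring with finitely many \emph{global} variables and, for each $j\in J$, \emph{local} variables $y_{1,j},\dots,y_{r,j}$. Each $\pi\in\Inc(J)$ acts on $\mathcal R$ by fixing the global variables and sending $y_{i,j}$ to $y_{i,\pi(j)}$.

\begin{theorem}[\citealp{Cohen,HS}]\label{thm:cohen}
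Every ascending chain of $\Inc(J)$-stable ideals of $\mathcal R$ is eventually constant.
\end{theorem}

See \citet[Thm.~2.3]{Draisma} for a proof, and the start of Ch.~3 there for the addition of global variables.

\subsection{Transformers}

We use the attention, ReLU feed-forward and normalization sublayers of \citet{Dooley}. App.~\ref{app:def} recalls them and defines normalized transformers. An \emph{untrained} transformer $T$ specifies the depth $L$, the width $d\ge2$, the heads and their masks, and the stabilizer $\varepsilon>0$. We write $T_{\bar\theta}$ for $T$ with parameter values $\bar\theta$. It accepts when its output is positive.

A number $x_j$ at position $j$ is presented as the vector $p_j+x_j\mathbf e$, where $\mathbf e$ is the first standard basis vector and $p_j\in\R^d$ is an arbitrary position embedding. Constants in our upper bounds depend on $T$, but never on $n$, $\bar\theta$ or the $p_j$.

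A \emph{pattern} $\sigma$ assigns a bit to each of the $Lnd$ ReLUs. The \emph{true pattern} on an input records which ReLUs have positive argument. \emph{Freezing} $\sigma$ means replacing each ReLU by multiplication by its bit. A \emph{test} is either the argument of a ReLU or the output. A frozen test is real-analytic in the parameters and inputs, on the whole space. It equals the actual test whenever $\sigma$ agrees with the true pattern on the ReLUs that feed into it.

\section{Main results}

\subsection{Distractors at infinity}

Fix $k\ge1$, and let $n>k$. The first $k$ positions hold arbitrary vectors $\bar a=(a_1,\dots,a_k)$, and each later position $j$ holds a distractor $p_j+x_j\mathbf e$. Write $x_j=1/\rho_j$. Let $\Pi$ subtract from a vector the mean of its coordinates. For $\rho>0$, a layer normalization $\LN$ satisfies
\begin{equation}\label{eq:inf}
\LN(\mathbf e/\rho+U)=\widetilde\LN(\rho,U):=\gamma\odot\frac{\Pi(\mathbf e+\rho U)}{\sqrt{\|\Pi(\mathbf e+\rho U)\|^2/d+\varepsilon\rho^2}}+\beta .
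\end{equation}
At $\rho=0$ the radicand is $\kappa:=(d-1)/d^2>0$. So $\widetilde\LN$ is analytic on $\R\times\R^d$, and $N_\infty:=\widetilde\LN(0,U)$ does not depend on $U$. A normalized transformer reads its distractors only through (\ref{eq:inf}). Hence each frozen test extends from positive $\rho_{k+1},\dots,\rho_n$ to an analytic function of all real $(\bar\theta,\bar a,\rho)$. We call its Taylor series at $\rho=0$,
\[
\sum_\mu c_\mu(\bar\theta,\bar a)\,\rho^\mu,
\]
its \emph{expansion at infinity}. Each $c_\mu$ is analytic.

\begin{theorem}\label{thm:exp}
Let $T$ be an untrained normalized transformer, and fix $k$. There are an integer $D\ge1$ and a definable function $P$ such that the following hold for every $n>k$, position embedding, pattern and test.
\begin{enumerate}[label=(\roman*)]
\item If $c_\mu(\bar\theta,\bar a)=0$ for all $|\mu|\le D$, then $c_\mu(\bar\theta,\bar a)=0$ for all $\mu$.
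\item If $|\mu|\le D$, then $c_\mu=P(\cdot,\cdot,\bar z)$ for some real tuple $\bar z$.
\item With $n$ and the position embedding fixed, only $n^{O(1)}$ distinct functions $c_\mu$ with $|\mu|\le D$ arise from all patterns and tests together.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The details are in App.~\ref{app:exp}. We run the frozen transformer formally on infinitely many positions. The weights and the values computed at $\rho=0$ in the first $k$ positions are expressed in global variables. Each other position needs a bounded number of local variables, for its embedding, its pattern and its softmax denominators. The coefficients are then polynomials, and an increasing relabeling of the positions takes coefficients to coefficients. By Thm.~\ref{thm:cohen}, those of bounded degree generate the same ideal as all of them. Every finite instance is a specialization of this one computation.
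\end{proof}

We approach infinity along the curve
\[
v(t)=(t^{w_{k+1}},\dots,t^{w_n}),\qquad w_j=(D+1)^{n+1}+(D+1)^j .
\]
Call $\sum_j\mu_jw_j$ the \emph{cost} of $\mu$.

\begin{lemma}\label{lem:sign}
Fix $\bar\theta$, $\bar a$ and a frozen test. For all large $t$, its sign on distractors $v(t)$ is that of the nonzero $c_\mu(\bar\theta,\bar a)$ of least cost with $|\mu|\le D$. If there is no such coefficient, the test is zero.
\end{lemma}

\begin{proof}
Reading costs in base $D+1$ shows that the multi-indices with $|\mu|\le D$ have distinct costs, all below $(D+1)^{n+2}$. Every other multi-index costs more than this. So the stated coefficient is the leading one when the test is written as a convergent power series in $1/t$. The last claim is Thm.~\ref{thm:exp}(i).
\end{proof}

\subsection{Static bit indexing}

Here $k=1$ and $a_1=p_1+x\mathbf e$.

\begin{definition}
Fix $T_{\bar\theta}$, $n\ge2$ and a position embedding. For $v\in\R^{n-1}$, the \emph{accuracy} $\acc_b(v)$ is the Lebesgue measure of the set of $x\in[0,1)$ such that $T_{\bar\theta}$ accepts $(x,v)$ if and only if $\lfloor2^bx\rfloor$ is odd.
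\end{definition}

A transformer that solves the task of \citet[Def.~5.3]{Dooley} has $\acc_b(v)=1$ for every $v$.

\begin{theorem}\label{thm:approx}
Let $T$ be an untrained normalized transformer with $L$ layers. There is a $C$ such that for all $n\ge2$, $b\ge1$, parameter values and position embeddings, some vector $v$ of positive integers has
\[
\acc_b(v)\le\tfrac12+Cn^{L-1}2^{-b}.
\]
\end{theorem}

\begin{proof}
By Thms.~\ref{thm:exp}(ii) and~\ref{thm:omin}(a) and analyticity, there is a $K$ depending only on $T$ such that each $c_\mu$ with $|\mu|\le D$, as a function of $x$, vanishes identically or has at most $K$ zeros. Given a frozen test, take its coefficient of least cost among those with $|\mu|\le D$ that do not vanish identically. By Lem.~\ref{lem:sign}, the eventual sign of the test along $v(t)$ is locally constant in $x$ away from the zeros of this coefficient. If there is no such coefficient, the test is always zero.

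We claim that for $0\le\ell\le L-1$, removing finitely many points cuts $(0,1)$ into at most $(1+ndK)^\ell$ open intervals $I$ with the following property. There is a pattern $\sigma_I$ for the first $\ell$ layers which, for each $x\in I$, is the true one on $(x,v(t))$ for all large $t$. This is vacuous for $\ell=0$. Given $I$ and $\sigma_I$, the $nd$ tests of layer $\ell+1$ eventually equal their versions with $\sigma_I$ frozen. Removing at most $ndK$ points from $I$ makes all their eventual signs constant on each remaining interval, which proves the claim.

In layer $L$, only the $d$ ReLUs at position $n$ affect the output. Treating these and then the output in the same way leaves at most
\[
N=(1+ndK)^{L-1}(1+dK)(1+K)
\]
intervals, on each of which the eventual answer is constant. A constant answer on $I$ is right on a set of measure at most $|I|/2+2^{-b-1}$. By bounded convergence, $\lim_{t\to\infty}\acc_b(v(t))\le\frac12+N2^{-b-1}$. So a large integer $t$ has $\acc_b(v(t))\le\frac12+N2^{-b}$.
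\end{proof}

These distractors may be enormous. For exact solutions, analytic continuation removes the need to present them.

\begin{theorem}\label{thm:exact}
Let $T$ be an untrained normalized transformer. There is a $C$ such that for all $n\ge2$, parameter values and position embeddings, if $\acc_b(v)=1$ for all $v$ in a set $V\subseteq\R^{n-1}$ of positive measure, then $b\le C\log n$.
\end{theorem}

\begin{proof}
Let $F(x,v)$ be the output, which is continuous, and let $F_\sigma$ be the output with $\sigma$ frozen. Fix $\xi=i2^{-b}$ with $0<i<2^b$. Let $v\in V$. Near $\xi$, the function $F(\cdot,v)$ is positive almost everywhere on one side and nonpositive almost everywhere on the other. Hence $F(\xi,v)=0$, and $(\xi,v)$ is a limit of accepted inputs. Infinitely many of these share a true pattern $\sigma$. For that pattern, $F_\sigma\not\equiv0$ and $F_\sigma(\xi,v)=0$.

There are finitely many patterns, so for some $\sigma$ with $F_\sigma\not\equiv0$, the function $F_\sigma(\xi,\cdot)$ vanishes on a set of positive measure. Being analytic, it vanishes on $\R^{n-1}$. Thus every coefficient in the expansion of $F_\sigma$ at infinity vanishes at $x=\xi$.

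On the other hand, $F_\sigma(x_0,\cdot)\not\equiv0$ for some $x_0$. By analyticity its expansion is nonzero, so Thm.~\ref{thm:exp}(i) gives a $c_\mu$ with $|\mu|\le D$ that is nonzero at $x_0$. As in the preceding proof, this $c_\mu$ has at most $K$ zeros, and $\xi$ is one of them. By Thm.~\ref{thm:exp}(iii), only $n^{O(1)}$ such functions are available for all choices of $\xi$ together. Therefore $2^b-1\le Kn^{O(1)}$.
\end{proof}

\subsection{Dynamic bit indexing}

In the dynamic task of \citet[Sec.~5.1]{Dooley}, the index $b\in[\ell]$ is part of the input. When the real number occupies boundedly many positions, their bound is $\ell\in O(n^4)$. We improve it when the index does too.

\begin{corollary}
Fix $k$, and let $x\in[0,1)$ and $b\in[\ell]$ be coded, through arbitrary surjections, by two complementary groups of the first $k$ input vectors. If a normalized transformer outputs the $b$-th bit of $x$ for all codes and all real values of the $n-k\ge1$ distractors, then $\ell\in O(\log n)$.
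\end{corollary}

\begin{proof}
Apply Lem.~\ref{lem:sign} one layer at a time. The answer on $(\bar a,v(t))$ for large $t$ is then determined by the signs at $(\bar\theta,\bar a)$ of the $n^{O(1)}$ functions in Thm.~\ref{thm:exp}(iii). Fix one code for each index, and let the code of $x$ vary. By Thms.~\ref{thm:exp}(ii) and~\ref{thm:omin}(b), the vector of $\ell$ answers takes at most $(\ell n)^{O(1)}$ values. It must take all $2^\ell$ values, so $\ell\in O(\log n)$.
\end{proof}

\section{Transformers that read bits}

\subsection{Arbitrary distractors}

\begin{proposition}\label{prop:read}
The following hold with or without causal masking.
\begin{enumerate}[label=(\alph*)]
\item There is a trained two-layer pre-norm transformer such that, whenever $n\ge2$ and $1\le b\le1+\log(n-1)$, some position embedding gives $\acc_b(v)=1$ for all $v\in\R^{n-1}$.
\item For each $L\ge2$ and $\delta>0$, there is a trained $L$-layer pre-norm transformer such that, whenever $n\ge L$ and
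\[
1\le b\le1+(L-1)\Bigl\lfloor\log\frac{n-1}{L-1}\Bigr\rfloor,
\]
some position embedding gives $\acc_b(v)\ge1-\delta$ for all $v\in\R^{n-1}$.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:read}. It extracts one digit, in a base of order $n$, per layer. Extraction by stages goes back to \citet{BMM}, and \citet{YSL} gain a factor $\log n$ per layer with hard attention. The difficulty here is that each distractor rescales its position by an unknown and arbitrarily small factor. We therefore store the remainder as a ratio of two coordinates, as \citet{SuLiu} do in a setting without normalization, and arrange that exactly one position stores a nonzero pair.

\subsection{Fixed distractors}

\begin{proposition}\label{prop:fixed}
There are $c>0$ and an untrained three-layer pre-norm transformer such that, for all large $n$ and all $\delta>0$, some parameter values and position embedding give $\acc_b(0)\ge1-\delta$ for $b=\lfloor c\log n\,(\log\log n)^{1/4}\rfloor$.
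\end{proposition}

The proof is in App.~\ref{app:fixed}.

\subsection{Discussion}

\citet[Lem.~E.1]{Dooley} derive their bound by showing that, for any parameter values and any fixed $v$, the accepted values of $x$ form $2^{O(n^4)}$ intervals. Prop.~\ref{prop:fixed} shows that, in the presence of position embeddings, this count cannot be lowered to $n^{O(1)}$. So their conclusion can be improved to $O(\log n)$ for pre-norm transformers, although their lemma cannot be improved enough to yield it.

The same example accounts for our hypotheses. It has strictly correct signs on a compact set of measure at least $1-\delta$, so it keeps its accuracy for all $v$ in a small box around $0$. Thus one may confine the distractors, as in Thm.~\ref{thm:exact}, or permit errors, as in Thm.~\ref{thm:approx}, but not both.

Normalization is also necessary. Without it, let $m_j$ be $1$ at the first position and $0$ elsewhere. One feed-forward sublayer computes $x_j^+-(x_j-m_j)^+$, which keeps $x_1\in[0,1)$ and erases every distractor. The unnormalized transformer in App.~\ref{app:fixed} then reads bit $\omega(\log n)$ with accuracy $1-\delta$ for all $v$.

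\section{Future research}

Our use of Noetherianity gives no explicit value for $D$, and hence none for the constants in Thms.~\ref{thm:approx} and~\ref{thm:exact}. The logarithmic bound remains open for post-norm transformers that are masked or do not normalize their input, since their distractors need not look alike at infinity. Finally, the gap in the last row of Tab.~\ref{tab} is wide. The general VC dimension bounds of \citet{Dooley} concern inputs with no distractors to vary, and we have not improved them.

\section*{Use of artificial intelligence}

This paper, including its proofs, was written by an artificial intelligence system.

\begin{thebibliography}{99}\small
\bibitem[Bartlett et~al.(1998)]{BMM} P.~Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem[Cohen(1987)]{Cohen} D.~E. Cohen. Closure relations, Buchberger's algorithm, and polynomials in infinitely many variables. In \emph{Computation Theory and Logic}, LNCS 270, 1987.
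\bibitem[Devlin et~al.(2019)]{BERT} J.~Devlin, M.-W. Chang, K.~Lee, and K.~Toutanova. BERT: Pre-training of deep bidirectional transformers for language understanding. \emph{NAACL}, 2019.
\bibitem[Dooley et~al.(2026)]{Dooley} G.~Dooley, A.~Yang, Y.~J. Zhu, D.~Chiang, P.~Cholak, and A.~Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
\bibitem[Draisma(2013)]{Draisma} J.~Draisma. Noetherianity up to symmetry. arXiv:1310.1705, 2013.
\bibitem[van den Dries(1998)]{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem[Frijio(2026)]{Frijio} D.~Frijio. A disproof of the $\tau$-conjecture for Newton polygons. arXiv:2612.49731, 2026.
\bibitem[Hillar and Sullivant(2012)]{HS} C.~Hillar and S.~Sullivant. Finite Gr\"obner bases in infinite dimensional polynomial rings and applications. \emph{Advances in Mathematics} 229, 2012.
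\bibitem[Karpinski and Macintyre(1997)]{KM} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{JCSS} 54, 1997.
\bibitem[Khovanskii(1991)]{Khovanskii} A.~Khovanskii. \emph{Fewnomials}. AMS, 1991.
\bibitem[Pasten et~al.(2026)]{Pasten} H.~Pasten, A.~Kozachinskiy, and C.~Rojas. Computable functions not realized by transformers without CoT. arXiv:2612.19070, 2026.
\bibitem[Radford et~al.(2019)]{GPT} A.~Radford, J.~Wu, R.~Child, D.~Luan, D.~Amodei, and I.~Sutskever. Language models are unsupervised multitask learners. Technical report, OpenAI, 2019.
\bibitem[Su and Liu(2026)]{SuLiu} Y.~Su and Y.~Liu. Geometric capacity of transformers: A tropical geometry perspective. arXiv:2604.14727, 2026.
\bibitem[Wilkie(1996)]{Wilkie} A.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{JAMS} 9, 1996.
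\bibitem[Yang et~al.(2026)]{YSL} C.~Yang, N.~Srebro, and Z.~Li. Tight sample complexity of transformers. arXiv:2606.09731, 2026.
\end{thebibliography}

\appendix

\section{Definition of normalized transformers}\label{app:def}

An \emph{attention head} maps $X_1,\dots,X_n\in\R^d$ to the vectors
\[
\frac{\sum_j\exp(s_{ij})\,W^{\mathrm V}X_j}{\sum_j\exp(s_{ij})},\qquad s_{ij}=\frac{(W^{\mathrm Q}X_i)\cdot(W^{\mathrm K}X_j)}{\sqrt d}.
\]
The sums run over the positions $j$ \emph{visible} from $i$: all positions if the head is unmasked, and those with $j\le i$ if it is causally masked. An attention sublayer $\mathcal A$ is a sum of heads. The position-wise sublayers are
\[
\mathcal F(z)=W_2(W_1z+\mathbf b_1)^++\mathbf b_2,\qquad
\LN(z)=\gamma\odot\frac{\Pi z}{\sqrt{\|\Pi z\|^2/d+\varepsilon}}+\beta .
\]
All these matrices are $d\times d$, and each occurrence of a sublayer has its own parameters.

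\begin{definition}
A transformer is \emph{normalized} if it has one of the following forms.
\begin{itemize}
\item \emph{Pre-norm}, the placement used by \citet{GPT}. Each layer performs $X\leftarrow X+\mathcal A(\LN(X))$ and then $X\leftarrow X+\mathcal F(\LN(X))$. Each head may be masked or not. The output is an affine function of $\LN(X_n)$.
\item \emph{Unmasked post-norm with normalized input}, the placement used by \citet{BERT}. First $X\leftarrow\LN(X)$. Each layer then performs $X\leftarrow\LN(X+\mathcal A(X))$ and $X\leftarrow\LN(X+\mathcal F(X))$. The output is an affine function of $X_n$.
\end{itemize}
\end{definition}

\section{Proof of Thm.~\ref{thm:exp}}\label{app:exp}

\paragraph{Formal series.}
Let $\mathcal R$ be a ring as in Thm.~\ref{thm:cohen}, with variables to be listed below. We work with arbitrary formal sums $\sum_\mu C_\mu\rho^\mu$, where $C_\mu\in\mathcal R$ and $\mu$ ranges over finitely supported multi-indices on $J$. A monomial has finitely many divisors. Consequently these sums form a ring, a series without constant term can be substituted into any real power series, and $\sum_{j\in J}G_j$ is defined whenever $\rho_j$ divides $G_j$ for each $j$.

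Let $S$ be a series with constant term $S^0$. Using an \emph{auxiliary} variable $g$ of $\mathcal R$, we interpret $\exp S$, $S^{-1}$ and $S^{-1/2}$ as
\begin{equation}\label{eq:aux}
g\exp(S-S^0),\qquad g\bigl(1+g(S-S^0)\bigr)^{-1},\qquad g\bigl(1+g^2(S-S^0)\bigr)^{-1/2}.
\end{equation}
The \emph{intended value} of $g$ is $\exp S^0$, $1/S^0$ or $(S^0)^{-1/2}$, respectively. Once the variables receive real values, with $g$ as intended, (\ref{eq:aux}) gives the usual operations on Taylor series. No relation is imposed on $g$ before then.

\paragraph{The formal computation: pre-norm.}
The global variables include the entries of $\bar\theta$ and $\bar a$. Every position $i$ has variables for its $Ld$ pattern bits and, for each head, a variable $\nu_i$ for the number of distractors visible from it. These are global if $i\le k$ and local if $i\in J$. Each $j\in J$ also has local variables for the entries of $p_j$, a presence variable $u_j$, and a selector $\chi_j$.

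We run the frozen transformer on the positions $[k]\cup J$. The state of $i\le k$ starts at $a_i$. For $j\in J$ we keep only the part $U_j$ of the state other than $\mathbf e/\rho_j$. It starts at $p_j$ and receives the residual updates. Its normalization is $N_j=\widetilde\LN(\rho_j,U_j)$. This needs no auxiliary variable, because the radicand has the real constant term $\kappa$, and it satisfies $N_j\equiv N_\infty\pmod{\rho_j}$. A normalization $N_i$ at a position $i\le k$ uses a global auxiliary variable. Frozen feed-forward sublayers are polynomial operations.

Consider an attention head. For $j\in[k]\cup J\cup\{\infty\}$, let $s_{ij}$ be the score of $N_i$ against $N_j$, and let $A_{ij}=\exp(s_{ij})\,(1,W^{\mathrm V}N_j)$. The constant term of $s_{ij}$ is unchanged if an index in $J$ is replaced by $\infty$. So $(k+1)^2$ global auxiliary variables serve for all these exponentials, and $\rho_j$ divides $A_{ij}-A_{i\infty}$ for $j\in J$. We define the denominator and numerator of the head at $i$ as the two components of
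\begin{equation}\label{eq:head}
\sum_{\substack{j\le k\\ \text{visible from }i}}A_{ij}\;+\;\nu_iA_{i\infty}\;+\sum_{\substack{j\in J\\ \text{visible from }i}}u_j\,(A_{ij}-A_{i\infty}).
\end{equation}
Inverting the denominator uses one auxiliary variable, which is global if $i\le k$ and local if $i\in J$.

The last sum in (\ref{eq:head}) has no constant term. By induction, the constant terms at positions $i\le k$ involve only global variables. The constant term of a denominator at $i\in J$ involves only global variables and $\nu_i$. In total we have used finitely many global variables and a fixed finite list of local variables for each $j$.

\paragraph{The formal computation: post-norm.}
Now the state of a distractor at $\rho=0$ depends on its pattern bits. For each $\tau\in\{0,1\}^{Ld}$, add a virtual position $\tau$ with normalized input $N_\infty$ and pattern bits $\tau$. Replace each $j\in J$ by copies $(j,\tau)$, with normalized input $\widetilde\LN(\rho_j,p_j)$ and pattern bits $\tau$. Introduce global variables $\nu_\tau$ and local variables $u_{j,\tau}$, and replace (\ref{eq:head}), for every kind of query position $i$, by
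\[
\sum_{j\le k}A_{ij}+\sum_\tau\nu_\tau A_{i\tau}+\sum_{j\in J}\sum_\tau u_{j,\tau}\,(A_{i,(j,\tau)}-A_{i\tau}).
\]
The copy $(j,\tau)$ shares the auxiliary variables of the virtual position $\tau$. There is no mask, so the two undergo the same operations, and by induction their states are congruent modulo $\rho_j$. Hence the infinite sum is defined, the two have the same constant terms, and all auxiliary variables can be global.

\paragraph{Specialization.}
Given $n$, a position embedding, a pattern and $(\bar\theta,\bar a)$, give the variables their evident values. In particular, $u_j=1$ for $j\le n$. In the post-norm case, $u_{j,\tau}$ indicates that $j\le n$ has pattern bits $\tau$, and $\nu_\tau$ counts these $j$. For $j>n$, set the non-auxiliary local variables to $0$. Give the auxiliary variables their intended values, in the order of the computation. These exist because every radicand is positive and every position sees position $1$.

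The terms $A_{i\infty}$, or $A_{i\tau}$, now cancel at each actual position, leaving its actual attention sums. By induction on the sublayers, each formal test at an actual position specializes to the expansion at infinity of the frozen test. Moreover, the value of each auxiliary variable is a definable function of the non-auxiliary global variables and at most one $\nu_j$. The defining formula does not depend on $n$ or $j$.

\paragraph{Equivariance.}
Let $\pi\in\Inc(J)$ fix all indices outside $J$. It acts on series by relabeling both the local variables and the $\rho_j$. Let $\res_\pi$ set $\rho_j=0$ for all $j\notin\pi(J)$. We claim that each family $(G_i)$ of scalars computed by the same step at the various positions satisfies
\begin{equation}\label{eq:equi}
\res_\pi G_{\pi(i)}=\pi G_i,
\end{equation}
and likewise for families indexed by pairs of positions. This is true of the variables and of the $\rho_j$. Both $\pi$ and $\res_\pi$ commute with ring operations, with taking constant terms, and with substitution into real power series. That leaves the infinite sums. Their $j$-th term is divisible by $\rho_j$, so $\res_\pi$ deletes the terms with $j\notin\pi(J)$. The remaining terms correspond under $\pi$, because $\pi(j)$ is visible from $\pi(i)$ exactly when $j$ is visible from $i$. This proves (\ref{eq:equi}).

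\paragraph{Conclusion.}
For a test at a position $i\le k$, put $G=G_i$. For a family of tests at the positions of $J$ (with $\tau$ fixed in the post-norm case), put $G=\sum_{i\in J}\chi_i\rho_iG_i$. Taking $\chi$ to be the indicator of $i$ specializes this to $\rho_i$ times the test at $i$. We obtain finitely many series $G=\sum_\mu C_\mu\rho^\mu$, none depending on $n$. By (\ref{eq:equi}), each has $\res_\pi G=\pi G$, that is,
\[
C_{\pi\mu}=\pi C_\mu .
\]
The ideals $I_m=(C_\mu:|\mu|\le m)$ are therefore $\Inc(J)$-stable. By Thm.~\ref{thm:cohen}, there is a $D\ge1$, common to all the series $G$, such that $I_D$ contains every $C_\mu$. A specialization that annihilates the coefficients of degree at most $D$ in a test annihilates $I_D$, and hence the whole expansion. This is (i).

A coefficient of degree at most $D$ in a test is a specialization of some $C_\mu$ with $|\mu|\le D+1$. Each such $\mu$ is $\pi\mu_0$ for some $\mu_0$ supported on the first $D+1$ elements of $J$. So, up to relabeling, $C_\mu$ is one of finitely many polynomials. Substituting the definable values of the auxiliary variables gives finitely many definable functions of $(\bar\theta,\bar a)$ and boundedly many other real numbers. One more argument selects among them. This is (ii).

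Finally, fix $n$ and the position embedding. There are $O(n)$ tests and at most $n^D$ multi-indices of degree at most $D$. Given both, the coefficient depends on the pattern only through the bits at boundedly many positions and, in the post-norm case, the $2^{Ld}$ counts $\nu_\tau<n$. This is (iii). \qed

\section{Proof of Prop.~\ref{prop:read}}\label{app:read}

\paragraph{Registers.}
A \emph{register} stores a number $z$ as $(z,-z)$ in two coordinates other than the first. It is read as half their difference, which centering does not affect. Set all biases and all $\beta$ to zero, and all entries of $\gamma$ to $\sqrt\varepsilon$. A sublayer then sees all registers of a position multiplied by a common factor in $(0,1]$, which depends on the sublayer, the position and the input. A value so seen has magnitude at most $\sqrt{\varepsilon d}$. Registers start at $0$ unless the position embedding loads them. We take $d$ large enough in terms of $L$, and write $n_i$ for the number of positions visible from $i$.

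A feed-forward sublayer can compute the positively homogeneous function
\[
h(f,f')=f^+-(f-f')^++(-f')^+ ,
\]
which equals $\min(f,f')^+$ unless both arguments are negative.

Let $p_1$ consist of $M\mathbf e$, where $M>0$, and a $1$ in a marker register. The first sublayer sees the marker as
\[
m(x)=\sqrt\varepsilon\,\bigl(\kappa(M+x)^2+2/d+\varepsilon\bigr)^{-1/2},
\]
which is strictly decreasing on $[0,1]$. At every other position it sees $0$. A head with zero scores adds $(-m(x),m(x))/n_i$ to two registers $(f,f')$ at each position $i$. If these are loaded with $(m',-m'')/n_i$, where $m'>m''$, they become
\begin{equation}\label{eq:first}
(f,f')=\bigl(m'-m(x),\;m(x)-m''\bigr)/n_i .
\end{equation}
At least one of these is positive, and both are positive exactly when $m''<m(x)<m'$. At a position where they are not loaded, $f<0<f'$.

\paragraph{Part (a).}
Assign a position $i\ge2$ to each of the $2^{b-1}$ odd integers $0<q<2^b$, with $m'=m(q2^{-b})$ and $m''=m((q+1)2^{-b})$. The first feed-forward sublayer computes a positive multiple of $h(f,f')$. This is positive at the position of $q$ if $q<2^bx<q+1$, and it is zero otherwise. The second layer averages this register, and the output reads the average. The answer is right unless $x$ is a multiple of $2^{-b}$.

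\paragraph{Part (b).}
We may assume $\delta<1$. Choose powers of two $B_1,\dots,B_{L-1}\le(n-1)/(L-1)$ with product $2^{b-1}$. After position $1$, reserve consecutive blocks of these sizes, and number the positions of block $\ell$ by $q=0,\dots,B_\ell-1$. Let $r_0=x$, and let $r_\ell$ be the fractional part of $B_\ell r_{\ell-1}$. The $b$-th bit is $1$ exactly when $r_{L-1}\ge\frac12$.

Put $\delta'=\delta/(2L)$ and $\Gamma=2/\delta'$. Call $x$ \emph{good} if $r_\ell\in[\delta',1-\delta']$ for all $\ell\in[L-1]$ and $|r_{L-1}-\frac12|\ge\delta'$. Each $r_\ell$ is uniformly distributed, so the good set has measure at least $1-\delta$. Besides $M$, the position embedding will involve a number $\eta>0$. Below, $o(1)$ refers to $M\to\infty$ and $\eta\to0$ with $n$ fixed, uniformly over good $x$ and all distractors.

Each layer $\ell<L$ uses fresh registers. Its attention sublayer produces $(f,f')$, and its feed-forward sublayer writes a positive multiple of
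\[
\bigl(h(f,\Gamma f'),\;h(f',\Gamma f)\bigr)
\]
into registers $(g_\ell,g_\ell')$. We prove the following for good $x$, by induction on $\ell$.
\begin{itemize}
\item[$(*)$] The pair $(g_\ell,g_\ell')$ is zero except at one position of block $\ell$. There both entries are positive, and $y_\ell:=g_\ell/(g_\ell+g_\ell')=r_\ell+o(1)$.
\end{itemize}
To start, put $y_0=(m(0)-m(x))/(m(0)-m(1))$. The ratio of the derivatives of $m$ at any two points of $[0,1]$ tends to $1$ uniformly, so $y_0=r_0+o(1)$.

It suffices to arrange that $f\le0\le f'$ outside block $\ell$, and that at position $q$ of block $\ell$,
\begin{equation}\label{eq:step}
f=\Lambda\,(B_\ell y_{\ell-1}-q)(1+o(1)),\qquad f'=\Lambda\,(q+1-B_\ell y_{\ell-1})(1+o(1)),
\end{equation}
where $\Lambda>0$ may depend on everything. Indeed, both entries are then positive only for $q=\lfloor B_\ell r_{\ell-1}\rfloor$, and they are never both negative. At that position $f/(f+f')=r_\ell+o(1)$, so $f\le\Gamma f'$ and $f'\le\Gamma f$. The feed-forward sublayer thus writes a positive multiple of $(f,f')$ there and zero elsewhere, which is $(*)$.

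For $\ell=1$, use (\ref{eq:first}) with $m'=m_q$ and $m''=m_{q+1}$, where $m_q=m(0)-(m(0)-m(1))q/B_1$.

For $\ell\ge2$, use three heads, all with value $g_{\ell-1}+g_{\ell-1}'$. One has zero scores. The other two have key $(g_{\ell-1},g_{\ell-1}')$. Their queries come from registers that are loaded with
\[
\eta\,(B_\ell-q,\;-q)\qquad\text{and}\qquad\eta\,(q+1-B_\ell,\;q+1)
\]
at position $q$ of block $\ell$, and are zero elsewhere. We absorb the factor $1/\sqrt d$ into $W^{\mathrm Q}$. Let $f$ and $f'$ be the outputs of these two heads, each minus the output of the first. Outside block $\ell$, both are zero.

Consider a position $i$ of block $\ell$, numbered $q$, with normalization factor $\lambda$. By $(*)$, exactly one position has a nonzero key or value, and it is visible from $i$. Let $\zeta>0$ be its value after normalization. Its two scores are
\[
s=\eta\lambda\zeta\,(B_\ell y_{\ell-1}-q),\qquad s'=\eta\lambda\zeta\,(q+1-B_\ell y_{\ell-1}),
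\]
and $f=\zeta\psi(s)$, $f'=\zeta\psi(s')$, where $\psi(s)=e^s/(n_i-1+e^s)-1/n_i$. We have $\psi(0)=0$ and $\psi'(0)>0$. Since $\lambda$ and $\zeta$ are bounded above regardless of the distractors, $s$ and $s'$ are $o(1)$. This gives (\ref{eq:step}) with $\Lambda=\eta\lambda\zeta^2\psi'(0)$.

Layer $L$ averages $g_{L-1}-g_{L-1}'$, and the output reads the average. By $(*)$, it has the sign of $y_{L-1}-\frac12$, which is that of $r_{L-1}-\frac12$ once $M$ is large and $\eta$ is small. The numbers $n$, $b$, $M$ and $\eta$ enter only through the position embedding. \qed

\section{Proof of Prop.~\ref{prop:fixed}}\label{app:fixed}

We use the following result. The bound on $r$ is the stopping rule in Sec.~5 of the cited paper.

\begin{theorem}[{\citealp[Thm.~1.1]{Frijio}}]
For every large $b$ there is an integer $H\ge0$ such that $Y^H\sum_{a=0}^{2^b-1}(-1)^aX^aY^{a^2}$ is a sum of $N_1$ products of $r\le\log b$ polynomials in $\mathbb Q[X,Y]$, each with at most $N_2$ monomials, where $\log(N_1rN_2)\in O(b/(\log b)^{1/4})$.
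\end{theorem}

Fix a compact set $Z\subset(0,1)$ of measure at least $1-\delta$ that contains no multiple of $2^{-b}$. Substitute $X=Y^{-2z}$, where $z=2^bx-\frac12$ and $Y>0$ is a small constant. The polynomial becomes a positive multiple of $\sum_a(-1)^aY^{(a-z)^2}$, so on $Z$ it has sign $(-1)^{\lfloor2^bx\rfloor}$. Each factor becomes a sum of at most $N_2$ terms of the form $ce^{\alpha x}$. Expand each product using
\[
\prod_{j=1}^rQ_j=\lim_{\eta\to0^+}\eta^{-r}\sum_{S\subseteq[r]}(-1)^{r-|S|}\exp\Bigl(\eta\sum_{j\in S}Q_j\Bigr),
\]
which holds uniformly on $Z$. For small $\eta$, after a change of sign, we obtain
\[
\Phi(x)=\sum_{l=1}^{N_12^r}\pm\exp E_l(x),
\]
which on $Z$ is positive where the $b$-th bit is $1$ and negative where it is $0$. Each $E_l$ is an average of $rN_2$ terms $ce^{\alpha x}$, where we allow $c=0$.

We first compute the sign of $\Phi$ without normalization and with zero feed-forward sublayers. After position $1$, give each $l$ a block with one position per term. If the constant in the proposition is small enough, the blocks fit into $n$ positions. Let $R$ be large.
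\begin{enumerate}
\item The first layer has two heads, with key $(x,1)$ and values $\pm e^R$ at position $1$, and zero keys and values elsewhere. The queries $(\alpha,\beta_\pm-R)$ at position $i$ give a total that tends to $(e^{\beta_+}-e^{\beta_-})e^{\alpha x}/(n_i-1)$ as $R\to\infty$. Choose $\beta_\pm$ so that this is the term assigned to $i$.
\item Label the blocks by distinct unit vectors in the plane, and other positions by $0$. In the second layer, a score is $R$ times the inner product of two labels, and the value is the term just computed. The last position of block $l$ receives $E_l(x)+o(1)$.
\item In the third layer, position $n$ uses the numbers just received as scores. The value is the sign of the $l$-th summand of $\Phi$ at the last position of block $l$, and $0$ elsewhere. The result is a positive multiple of $\Phi(x)+o(1)$.
\end{enumerate}
These limits are uniform on $Z$, so some $R$ gives strictly correct signs throughout $Z$.

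Now restore the normalizations. Store all quantities in registers as in App.~\ref{app:read}, and read $x$ as the first coordinate minus a coordinate that is always zero. Load an otherwise unused register with $A$ at every position, and set $\beta=0$ and all entries of $\gamma$ to $A\sqrt{2/d}$. As $A\to\infty$, each normalization multiplies everything that is read by a factor tending to $1$, uniformly on bounded sets. For large $A$, the signs on $Z$ remain strictly correct. \qed

\end{document}
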